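\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\hal}{\hat{\alpha}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast Sketching that Stays Gaussian\\ under Adaptive Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian sketches admit exact guarantees for ordinary least squares (OLS) regression and many other tasks, but they are slow to apply. This paper constructs a random $n\times n$ matrix that can be sampled and applied in $(n+r)\,\mathrm{polylog}((n+r)/\delta)$ time, and that imitates a Gaussian matrix against every algorithm making $r$ linear measurements of it. The measurements may be arbitrary, exact and adaptive, and the algorithm may have unlimited computing power. Every event has its Gaussian probability up to a factor $1\pm\delta$ and an additive $e^{-r}$. The main step is a matrix that matches the Gaussian moments up to degree $t$, with relative error, in time nearly linear in $n+t$. Both running times are optimal for linear circuits up to logarithmic factors. As an application, workers that sketch only their own data subsets attain the excess loss of full-data Gaussian sketching, however much the subsets diverge.
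\end{abstract}

\section{Introduction}

Distributed sketching solves a large OLS problem by averaging the solutions of many small sketched problems. For Gaussian sketches, Bartan and Pilanci \cite{bartan} found the exact excess loss of the average. Yang, Garner, Shafaei and Lan \cite{yang} observed that forming these sketches can cost more than OLS itself. They lowered the cost by sketching partitioned subsets, and showed that the loss then grows with the divergence between the subsets. Behind this tradeoff is a basic question: can a fast sketch have the same observable behavior as a Gaussian one?

Earlier answers are partial. For a fixed $n\times d$ matrix $X$ and a sketch with $m$ rows, Kapralov, Potluru and Woodruff \cite{kpw} reach a small constant total variation distance in $O(\mathrm{nnz}(X))+\tO(m^{1.5}d^3)$ time. Derezi\'nski \cite{der} obtains a nearly sub-Gaussian design in $\tO(\mathrm{nnz}(X)+md^2)$ time. Both fix the input before drawing the sketch. Lazy sampling \cite{lu} handles adaptive inputs exactly, but the $q$th product takes time of order $nq$. Vaikuntanathan and Zamir \cite{vz} conjecture that a short Kac walk looks like a uniform rotation to efficient tests. Unconditional results on this walk treat fixed sets of columns and polynomials of low degree \cite{psv,chen}, and a finite field analogue is studied in \cite{bjn}.

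We give an unconditional answer for all linear observations of the sketch. Imitating a Gaussian matrix against $r$ adaptive measurements takes $\tO(n+r)$ time per product, and linear circuits cannot do substantially better. Our error is relative, so exponentially small failure probabilities are preserved too. The proof rests on a new property of a familiar kind of transform. A constant number of rounds of signed permutations and Hadamard-based mixing matches the moments of a uniform rotation up to degree $n^{0.99}$, and logarithmically many rounds reach degree $n/\mathrm{polylog}\,n$.

\section{Preliminaries}

We keep the regression notation of \cite{yang}. The matrix $X\in\R^{n\times d}$ is fixed and has rank $d$, and $Y=X\alpha_*+E$, where $E$ has i.i.d.\ entries with mean zero and variance $\sigma^2$. The rows are split into $k$ subsets $(X_i,Y_i)$ of size $p=n/k$. The loss $L(\alpha)=\|X\alpha-Y\|^2$ has minimizer $\hal_*$. The estimator $\bar\beta$ averages the OLS solutions of $k$ independent $m$-row Gaussian sketches of $(X,Y)$. The estimator $\bar\theta$ does the same with one sketch of each subset.

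Throughout, $G$ has i.i.d.\ $N(0,1)$ entries, $\ip{T}{M}=\tr(T^TM)$, and $\|\cdot\|$ is the Euclidean or operator norm. Unsubscripted $C,c$ are positive absolute constants that may change between lines. The notation $\tO$ hides powers of the logarithms of the size parameters and of $1/\delta$. Time counts real arithmetic operations and draws of scalar random variables. To \emph{apply} a matrix is to multiply it, or its transpose, by a vector.

An \emph{$r$-measurement algorithm} examines a hidden matrix $M$ in $r$ steps. At step $j$ it chooses any matrix $T_j$, using its earlier answers and its own coins, and receives the real number $\ip{T_j}{M}$. It then accepts or rejects. Its rules need only be measurable. An entry of $M$ costs one measurement, and the product of an $m\times n$ submatrix with a vector costs $m$.

\subsection{Matrix Spread Measure}

We call an orthogonal matrix $U\in\R^{N\times N}$ \emph{$\kappa$-spread} if, for every $s$, its submatrices satisfy
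\begin{equation}\label{eq:spread}
\|U_{I,J}\|^2\le \kappa s/N\qquad\text{whenever } |I|,|J|\le s .
\end{equation}
The case $s=1$ forces $\kappa\ge1$. This condition is a form of the restricted isometry property: $U$ cannot map a sparse vector close to another sparse vector. The orthogonal Walsh--Hadamard matrix $H$ needs $\kappa\ge c\sqrt N$, because it has a constant submatrix of side about $\sqrt N$. An estimate of Rudelson and Vershynin \cite{rv} shows that one layer of signs repairs this.

\begin{lemma}\label{lem:spread}
Let $N\ge4$ be a power of two and let $\xi$ be uniform on $\{\pm1\}^N$. With probability at least $1-\exp(-\log^4N)$, the matrix $U=H\,\diag(\xi)H$ is $\kappa$-spread with $\kappa=C\log^4N$.
\end{lemma}

We fix one such spread $U$ for each $N$. It is symmetric, can be applied in $O(N\log N)$ time, and may be public. All later statements are conditional on this one-time choice.

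\subsection{Three Fast Matrices}

Let $0<\delta\le1/2$, and let the degree $t\geq1$ satisfy
\begin{equation}\label{eq:rho}
\rho:=2^{18}\kappa^4t/N\le1/2 .
\end{equation}
The first matrix is the rotation
\begin{equation}\label{eq:Q}
Q=P_0UP_1U\cdots UP_\ell,\qquad
\ell=\left\lceil\frac{16\log(6N^2/\delta)}{\log(1/\rho)}\right\rceil,
\end{equation}
where the $P_i$ are independent uniform signed permutation matrices. Short products of this kind are already used as sketches \cite{tropp}.

The second matrix is
\begin{equation}\label{eq:F}
F=QBQ',
\end{equation}
where the factors are independent and $Q'$ is a copy of $Q$. The matrix $B$ is bidiagonal, with independent entries $\chi_N,\dots,\chi_1$ on the diagonal and $\chi_{N-1},\dots,\chi_1$ below it. Its singular values have the same joint law as those of an $N\times N$ Gaussian matrix \cite{de}. We write $\mathcal F(t,\delta)$ for the law of $F$.

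The third matrix is our sketch. Given $r\ge1$, put $t=2\lceil C_1r\log(N/\delta)\rceil$ for a large absolute constant $C_1$, and assume (\ref{eq:rho}). Let $K$ be the least integer with $(4/5)^K\le(\delta/N)^{10}$, and let $v_i=(4/5)^{K-i}$. Independently draw $F_1,\dots,F_K,F',F''$ from $\mathcal F(t,\delta/(8K))$ and $g',g''$ from $N(0,I_N)$. Define
\begin{equation}\label{eq:S}
S=\sum_{i=1}^K\frac{\sqrt{v_{i-1}}}{2}\,F_i+8N\sqrt{v_0}\,Z,
\qquad Z=F'\diag(g')+F''\diag(g'')\,U .
\end{equation}
To obtain an $n\times n$ version of $F$ or $S$, take the least power of two $N\ge\max(n,4)$ for which (\ref{eq:rho}) holds, and keep the top left corner. Rectangular versions are submatrices of square ones.

\section{Main Results}

The benchmark for regression is the following formula.

\begin{theorem}[\cite{bartan}]\label{thm:prior}
For fixed $Y$ and $m>d+1$,
\[
\E[L(\bar\beta)]-L(\hal_*)=\frac{d}{k(m-d-1)}\,L(\hal_*).
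\]
\end{theorem}

\begin{remark}[\cite{yang}]
After averaging over the noise, the excess losses of $\bar\beta$ and $\bar\theta$ are
\[
B_\beta=\frac{\sigma^2}{k}\frac{n-d}{m-d-1}\,d,\qquad
B_\theta=\frac{\sigma^2}{k}\frac{n-kd}{m-d-1}\,D+\sigma^2(D-d).
\]
The second formula assumes $p\ge m$ and full rank subsets. Their divergence is measured by $D=k^{-2}\sum_{i,j}\tr[X_i^TX_i(X_j^TX_j)^{-1}]\ge d$, which can be arbitrarily large.
\end{remark}

Our main theorem lets the fast matrix $S$ stand in for $G$.

\begin{theorem}\label{thm:main}
Let $n,r\ge1$, $0<\delta\le1/2$ and $\lambda=\log((n+r)/\delta)$. The $n\times n$ matrix $S$ can be sampled and applied in $O(n\lambda^3+r\lambda^{20})$ time. Every $r$-measurement algorithm satisfies
\begin{equation}\label{eq:main}
\bigl|\Pr[\text{accept }S]-\Pr[\text{accept }G]\bigr|
\le\delta\Pr[\text{accept }G]+e^{-r}.
\end{equation}
\end{theorem}

We note three consequences for an $m\times n$ sketch with $m\le n$.
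\begin{itemize}
\item[(i)] The sketch can be reused. Take $r=mq+\lceil\log(1/\delta)\rceil$. The products with $q$ adaptively chosen vectors cost $\tO(n+mq)$ each, and their joint law is within total variation $2\delta$ of the law under $G$. In particular, $SX$ is that close to $GX$ and costs $\tO(nd+md^2)$.
\item[(ii)] Rare events stay rare. Suppose a Gaussian guarantee follows from a union bound over at most $e^{r/2}$ events, each determined by $r$ measurements. Its failure bound for $S$ grows only by a factor $1+\delta$ and an additive $e^{-r/2}$. With $r=Cn$ this covers the usual net arguments for embeddings, at cost $\tO(n)$ per vector.
\item[(iii)] Privacy is preserved. Suppose an $(\varepsilon,\delta_0)$-differentially private mechanism sees $G$ through $r$ measurements, as Gaussian sketch mechanisms do \cite{bbds,lev}. Applying (\ref{eq:main}) to two neighboring data sets shows that, with $S$, it is $(\varepsilon+3\delta,\ 2\delta_0+4e^{\varepsilon-r})$-private.
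\end{itemize}

The proof relies on the next theorem, which covers nonlinear statistics of the whole matrix.

\begin{theorem}\label{thm:moments}
Assume (\ref{eq:rho}) and let $F\sim\mathcal F(t,\delta)$. There is a random matrix $\tilde F$ that has the same moments as $F$ up to degree $t$, and whose law lies between $1-\delta$ and $1+\delta$ times the law of $G$. Hence every polynomial $f$ of degree at most $t$ in the entries satisfies
\begin{equation}\label{eq:moments}
|\E f(F)-\E f(G)|\le\delta\,\E|f(G)| .
\end{equation}
The same holds for $Q$, with a Haar orthogonal matrix in place of $G$. The $n\times n$ version of $F$ can be sampled and applied in $\tO(n+t)$ time. The time is $O(n\log n)$ if $t\le n^{1-a}$ and $\delta\ge n^{-1/a}$ for a fixed $a>0$.
\end{theorem}

The cost is the sum of dimension and degree. For Kac's walk it is at least their product. Indeed, $s$ steps leave the first coordinate untouched with probability $(1-2/n)^s$, while the $t$th moment of a Haar entry is at most $2^{-t/2}$ for even $t\le n/2$. Relative error therefore requires $s=\Omega(nt)$. Signed permutations are also the basis of the quantum constructions in \cite{mpsy,mh}, whose error bounds require $t\ll\sqrt n$.

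Both of our running times are nearly optimal. A \emph{linear circuit} has gates that each form a real linear combination of two earlier values. Each output is an input or a gate.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $1\le r,t\le n^2$. Suppose a random $n\times n$ matrix is almost surely computed by a linear circuit with at most $s$ gates. If it satisfies (\ref{eq:main}) for all $r$-measurement algorithms, then $s\ge r/2$. If it satisfies (\ref{eq:moments}) up to degree $t$ with $\delta<1$, then $s+n\ge ct/\log n$.
\end{theorem}

We now return to regression. Worker $i$ draws an independent $km\times p$ version $S_i$ of $S$, with $r=p+km(d+1)$ and accuracy $\delta/(2k)$. It computes $S_i[X_i,Y_i]$ and sends the $j$th block of $m$ rows to worker $j$. Each worker adds the blocks it receives and finds the minimum norm OLS solution of the sum. Let $\bar\gamma$ be the average of these solutions, replaced by $0$ if its loss exceeds $L(0)$.

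\begin{corollary}\label{cor:ols}
For $m>d+1$ and every partition, each worker runs in $\tO(pd+kmd^2)$ time, and
\[
\E[L(\bar\gamma)]-\E[L(\hal_*)]\le(1+\delta)B_\beta+e^{-p}\,\E\|Y\|^2 .
\]
\end{corollary}

The bound does not involve $D$, allows singular subsets, and holds at the size $m=d+2$ used in the experiments of \cite{yang}. For $p\ge kmd$, the time per worker is nearly linear in the size of its data, compared with $O(mpd)$ for $\bar\theta$. The price is that each worker sends $O(kmd)$ numbers.

\begin{remark}
The matrix $U$ is found by random choice, and we give no efficient way to certify it. The logarithmic factors are not optimized, and we report no experiments. Our theorems do not prove the computational conjecture of \cite{vz}, in which the test may run any efficient computation on all $n^2$ entries.
\end{remark}

\section{Proof Sketches}

This section derives the two upper bounds from claims proved in the appendices.

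\subsection{Theorem \ref{thm:moments}}

View a tensor $w\in(\R^N)^{\otimes j}$ as a function on words of length $j$ over the alphabet $[N]$. It is \emph{traceless} if
\[
\sum_{a=1}^Nw(\dots,a,\dots,a,\dots)=0
\]
for every pair of positions and every choice of the other letters. The traceless subspace $\mathcal T_j$ is preserved by $O^{\otimes j}$ for every orthogonal $O$. It is therefore also preserved by $\Pi=\E[P_0^{\otimes j}]$, the orthogonal projection onto the tensors fixed by all signed permutations.

Let $R$ be the coordinate projection onto words with at most $3j/8$ distinct letters. The idea is that a traceless tensor fixed by $\Pi$ lies almost entirely on these words, while $U$ moves almost all mass away from them.

Let $1\le j\le t$, and let $w,w'\in\mathcal T_j$ be unit tensors fixed by $\Pi$. Claims \ref{claim:few} and \ref{claim:move} show that $j\ge4$ and
\[
\|(I-R)w\|,\ \|(I-R)w'\|\le(e^8j/N)^{j/16},\qquad
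\|RU^{\otimes j}R\|\le(8\kappa^4j/N)^{j/8}.
\]
The sum of these three bounds controls $|\ip{w}{U^{\otimes j}w'}|$. Since $j\geq4$ and $81e^8<2^{18}$,
\[
|\ip{w}{U^{\otimes j}w'}|\le3(e^8\kappa^4t/N)^{j/16}\le\rho^{j/16}.
\]
Independence gives $\E[Q^{\otimes j}]=(\Pi U^{\otimes j}\Pi)^\ell$, and so
\begin{equation}\label{eq:decay}
\bigl\|\E[Q^{\otimes j}]\big|_{\mathcal T_j}\bigr\|\le\rho^{\ell j/16}\le\Bigl(\frac{\delta}{6N^2}\Bigr)^j .
\end{equation}
The contraction in each round is exponential in $j$. This is why the number of rounds need not grow in proportion to the degree.

By Claim \ref{claim:fourier}, (\ref{eq:decay}) gives a rotation $\tilde Q$ with the same moments as $Q$ up to degree $t$, whose density with respect to Haar measure is within $\delta/3$ of $1$. Put $\tilde F=\tilde QB\tilde Q'$, with independent factors. Conditioning on $B$ shows that $F$ and $\tilde F$ have the same moments up to degree $t$. With Haar factors this product has the law of $G$. Hence the law of $\tilde F$ lies between $(1-\delta/3)^2\ge1-\delta$ and $(1+\delta/3)^2\le1+\delta$ times that of $G$.

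The time is $O(\ell N\log N)$ with $N=O(n+t\log^{16}(n+t))$. In the last regime of the theorem, $N=O(n)$ and $\ell=O(1)$. \qed

\subsection{Theorem \ref{thm:main}}

The term $Z$ in (\ref{eq:S}) smooths the measurements at a very small scale. Each $F_i$ then extends Gaussian behavior to a slightly larger scale. Geometrically weighted sums of moment-matching variables are due to Kane \cite{kane}. We compare densities pointwise, which lets us pass to adaptive algorithms as in Patarin's method \cite{patarin}.

It suffices to treat the full $N\times N$ matrix. Note that $N\ge2^{19}t$, and that $t\ge\max(r,K)$ for large $C_1$. Given $\omega=(F',F'')$, the matrix $Z$ is a centered Gaussian vector. Let $\Gamma$ be its covariance. We identify a list of orthonormal measurements with the linear map $A$ that returns their answers, so $AA^T=I$. Call $\omega$ \emph{bounded} if $\|F'\|_F,\|F''\|_F\le2N$. Call it \emph{regular for $A$} if it is bounded and
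\[
A\Gamma A^T\succeq(8N)^{-2}I .
\]
Regularity passes to sublists. For a fixed list of at most $r$ measurements, Claim \ref{claim:regular} gives
\begin{equation}\label{eq:b}
\Pr[\omega\text{ is bounded but not regular for }A]\le b:=6(7N)^{2r}e^{-ct}.
\end{equation}
Let $\varphi$ be the density of $N(0,I_r)$. If $A$ has $r$ rows and $\omega$ is regular for it, Claim \ref{claim:density} shows that $AS$ has a conditional density $\psi_{A,\omega}$ with
\begin{equation}\label{eq:pointwise}
|\psi_{A,\omega}(y)-\varphi(y)|\le\delta\varphi(y)+2K\tau
\quad\text{for }\|y\|\le N^2,\qquad \tau:=4\cdot2^{-t/2}v_0^{-r/2}.
\end{equation}

Now fix the coins of the algorithm. By Gram--Schmidt, and by replacing redundant measurements with new ones, we may assume it makes exactly $r$ orthonormal measurements. Let $A(y)$ be the list it chooses when the answers are $y$, and let $\mathcal E\subseteq\R^r$ be its accepting set. Under $G$, each answer is $N(0,1)$ given the past. Thus $\Pr[\text{accept }G]=\int_{\mathcal E}\varphi$.

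Put $V=(2N^2)^r$, which bounds the volume of a ball of radius $N^2$ in any dimension up to $r$. By Claim \ref{claim:adaptive}, $\Pr[\text{accept }S]$ differs by at most $e^{-N}+rVv_0^{-r/2}b$ from
\[
\E_\omega\int_{y\in\mathcal E,\ \|y\|\le N^2}
\mathbf 1[\omega\text{ is regular for }A(y)]\ \psi_{A(y),\omega}(y)\,dy .
\]
By (\ref{eq:pointwise}), replacing $\psi$ with $\varphi$ changes this by at most $\delta\Pr[\text{accept }G]+2K\tau V$. Next we remove the indicator and the norm restriction. This costs at most $b+2e^{-N}$, by (\ref{eq:b}) for each fixed $y$, Claim \ref{claim:adaptive}(b), and the Gaussian tail of $\|y\|$. The total additive error is
\[
3e^{-N}+2K\tau V+(1+rVv_0^{-r/2})\,b\ \le\ 3e^{-N}+(N/\delta)^{Cr}e^{-ct},
\]
where $C,c$ do not depend on $C_1$. This is at most $e^{-r}$ when $C_1$ is large. Averaging over the coins gives (\ref{eq:main}).

Finally, $N=O(n+r\lambda^{17})$, and $K$, $\ell$ and $\log N$ are all $O(\lambda)$. The time is $O(K\ell N\log N)=O(N\lambda^3)$. \qed

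\begin{thebibliography}{99}\small
\bibitem{bartan} B. Bartan and M. Pilanci. Distributed sketching for randomized optimization: exact characterization, concentration, and lower bounds. \emph{IEEE Trans. Inform. Theory}, 2023.
\bibitem{bbds} J. Blocki, A. Blum, A. Datta and O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. \emph{FOCS}, 2012.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bjn} M. Braverman, A. Jain and S. Newman. Optimal marginal mixing for transvection-based trapdoored matrices over large fields. arXiv:2611.05573, 2026.
\bibitem{chen} Q. Chen, M. Qin, F. Song, P. Yao and M. Zhao. Rapid mixing of parallel Kac's walk: from spheres to Stiefel manifolds. arXiv:2609.37999, 2026.
\bibitem{der} M. Derezi\'nski. Algorithmic Gaussianization through sketching: converting data into sub-gaussian random designs. \emph{COLT}, 2023.
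\bibitem{de} I. Dumitriu and A. Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.}, 2002.
\bibitem{fr} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{kane} D. Kane. A pseudorandom generator for polynomial threshold functions of Gaussian with subpolynomial seed length. \emph{CCC}, 2014.
\bibitem{kpw} M. Kapralov, V. Potluru and D. Woodruff. How to fake multiply by a Gaussian matrix. \emph{ICML}, 2016.
\bibitem{kv} M. Kumar and B. L. Volk. A polynomial degree bound on equations for non-rigid matrices and small linear circuits. \emph{ITCS}, 2021.
\bibitem{lev} O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett and A. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026.
\bibitem{lu} Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Inform. Theory}, 2021.
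\bibitem{mh} F. Ma and H.-Y. Huang. How to construct random unitaries. \emph{STOC}, 2025.
\bibitem{mpsy} T. Metger, A. Poremba, M. Sinha and H. Yuen. Simple constructions of linear-depth $t$-designs and pseudorandom unitaries. \emph{FOCS}, 2024.
\bibitem{patarin} J. Patarin. The ``coefficients H'' technique. \emph{Selected Areas in Cryptography}, 2008.
\bibitem{psv} N. Pillai, A. Smith and V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374, 2026.
\bibitem{rv} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 2008.
\bibitem{tropp} J. Tropp, A. Yurtsever, M. Udell and V. Cevher. Streaming low-rank matrix approximation with an application to scientific simulation. \emph{SIAM J. Sci. Comput.}, 2019.
\bibitem{vz} V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography: trapdoored matrices and applications. \emph{SODA}, 2026.
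\bibitem{yang} L. Yang, B. S. Garner, S. Shafaei and C. Lan. Distributed sketching on data partitions for OLS regression. arXiv:2607.07888, 2026.
\end{thebibliography}

\appendix

\section{Supporting Claims for Theorem \ref{thm:moments}}

\begin{claim}\label{claim:few}
Let $1\le j\le N/2$, and let $w\in\mathcal T_j$ be a unit tensor with $\Pi w=w$. Then $j\ge4$ and $\|(I-R)w\|\le(e^8j/N)^{j/16}$.
\end{claim}

\begin{proof}
Invariance under signs means that $w$ is supported on \emph{even} words, in which every letter has even multiplicity. So $j$ is even. For $j=2$, an invariant tensor is a multiple of the identity, and a traceless one is zero. Thus $j\ge4$.

Call a letter a \emph{double} of a word if it occurs exactly twice. Let $M_i$ be the sum of $w(x)^2$ over words $x$ with exactly $i$ doubles, and set $M_{-1}=0$. We show that
\begin{equation}\label{eq:rec}
iM_i\le\frac{j^2}{N}\,(M_{i-1}+M_{i-2})\qquad(i\ge1).
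\end{equation}

Fix two positions, and an even word $y$ with $i-1$ doubles on the other positions. Let $(a,y)$ be the word obtained by putting $a$ in both fixed positions, and let $n_a$ be the multiplicity of $a$ in $y$. At least $N-j/2\ge3N/4$ letters are absent from $y$. By permutation invariance, $w(a,y)$ has the same value for all of them. Tracelessness and Cauchy--Schwarz, with $\sum_an_a\le j$, give
\begin{equation}\label{eq:cs}
\sum_{a\notin y}w(a,y)^2
\le\frac{4}{3N}\Bigl(\sum_{a\in y}w(a,y)\Bigr)^2
\le\frac{4j}{3N}\sum_{a\in y}\frac{w(a,y)^2}{n_a}.
\end{equation}
Sum (\ref{eq:cs}) over all unordered pairs of positions and all such $y$. The left side becomes $iM_i$. Each word on the right has $i-1$ or $i-2$ doubles. In such a word, a letter of multiplicity $h\ge4$ can serve as $a$ for at most $\binom h2$ pairs of positions, each with weight $1/(h-2)$. Since $\binom h2/(h-2)\le3h/4$, the total weight of the word is at most $3j/4$. This gives (\ref{eq:rec}).

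Let $M(z)=\sum_iM_iz^i$. Then $M(1)=1$, and (\ref{eq:rec}) gives $M'(z)\le(j^2/N)(1+z)M(z)$ for $z\ge1$. Integrating, we get $M(z)\le\exp(j^2z^2/N)$. At $z=\sqrt{N/j}$ this yields
\[
\sum_{i>j/4}M_i\le z^{-j/4}M(z)\le e^j(j/N)^{j/8}.
\]
An even word with $i\le j/4$ doubles has at most $i+(j-2i)/4\le3j/8$ distinct letters. Hence the last display bounds $\|(I-R)w\|^2$.
\end{proof}

\begin{claim}\label{claim:move}
For $4\le j\le N$, we have $\|RU^{\otimes j}R\|\le(8\kappa^4j/N)^{j/8}$.
\end{claim}

\begin{proof}
Let $s_0=3j/8$ and $s=\lfloor s_0\rfloor$. Assign each word with at most $s$ distinct letters to one set $I\subseteq[N]$ of size $s$ that contains its letters. A tensor $u$ in the range of $R$ then splits orthogonally as $\sum_Iu_I$, with $u_I\in(\R^I)^{\otimes j}$. For unit tensors $u,u'$ in this range, (\ref{eq:spread}) and Cauchy--Schwarz give
\[
|\ip{u}{U^{\otimes j}u'}|
\le\sum_{I,J}\|U_{I,J}\|^j\,\|u_I\|\,\|u'_J\|
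\le\binom Ns\Bigl(\frac{\kappa s}{N}\Bigr)^{j/2}.
\]
The function $(eN/x)^x$ increases on $(0,N]$, so $\binom Ns\le(eN/s_0)^{s_0}$. The right side is therefore at most $(e^3\kappa^4s_0/N)^{j/8}$, and $3e^3/8<8$.
\end{proof}

\begin{claim}\label{claim:fourier}
Suppose (\ref{eq:decay}) holds for $1\le j\le t$. Then there is a probability density $h$ with respect to Haar measure on the orthogonal group, with $|h-1|\le\delta/3$ everywhere, such that $\E f(Q)=\int f(O)h(O)\,dO$ for every polynomial $f$ of degree at most $t$.
\end{claim}

\begin{proof}
Complexify the tensor spaces, which leaves operator norms unchanged. For each pair of positions, inserting the identity matrix is an equivariant map from tensors of order $j-2$ to tensors of order $j$. The images of these maps span $\mathcal T_j^\perp$. By induction, every nontrivial irreducible representation that occurs in a tensor power of order at most $t$ occurs in some $\mathcal T_j$ with $1\le j\le t$.

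Let $\Lambda_j$ list, up to equivalence, the nontrivial irreducible unitary representations $\pi$ that first occur in $\mathcal T_j$. Their dimensions satisfy $\sum_{\pi\in\Lambda_j}d_\pi\le N^j$. Define
\[
h(O)=1+\sum_{j=1}^t\sum_{\pi\in\Lambda_j}d_\pi\,\tr\bigl(\E[\pi(Q)]\,\pi(O)^*\bigr).
\]
Schur orthogonality gives $\int h\,dO=1$ and $\int\pi(O)h(O)\,dO=\E[\pi(Q)]$ for each listed $\pi$. A monomial of degree $j$ is a matrix entry of $O^{\otimes j}$. It is therefore a linear combination of a constant and matrix entries of the listed representations. This proves the moment identity. By (\ref{eq:decay}),
\[
|h(O)-1|\le\sum_{j=1}^t\sum_{\pi\in\Lambda_j}d_\pi^2\,\|\E[\pi(Q)]\|
\le\sum_{j\ge1}N^{2j}\Bigl(\frac{\delta}{6N^2}\Bigr)^j\le\frac\delta3 .
\]
Replacing $h$ by its real part keeps both properties and makes it a probability density.
\end{proof}

\section{Proof of Lemma \ref{lem:spread}}

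For a symmetric matrix $M$, write $\|M\|_{(s)}=\max_{|I|\le s}\|M_{I,I}\|$. We use the following estimate from \cite{rv}; see also \cite[Lemma 12.36]{fr}. If $x_1,\dots,x_N\in\R^N$ satisfy $\|x_i\|_\infty\le a$, and $s\le N$, then
\[
\E\Bigl\|\sum_i\xi_ix_ix_i^T\Bigr\|_{(s)}\le Ca\sqrt s\,(\log N)^2\,\Bigl\|\sum_ix_ix_i^T\Bigr\|_{(s)}^{1/2}.
\]
Taking the $x_i$ to be the columns of $H$ gives $\E\|U\|_{(s)}\le C\sqrt{s/N}\log^2N$.

The norm $\|U\|_{(s)}$ is the supremum of $|\sum_i\xi_i(x_i^Tz)^2|$ over $s$-sparse unit vectors $z$. It is convex in $\xi$. It is also $\sqrt{s/N}$-Lipschitz, because $\sum_i(x_i^Tz)^4\le s/N$. A convex $1$-Lipschitz function of independent signs exceeds its mean by $u$ with probability at most $e^{-u^2/8}$ \cite[Theorem 6.10]{blm}. Take $u=4\log^2N$ and a union bound over $s\le N$. The lemma follows from $\|U_{I,J}\|\le\|U\|_{(\min(2s,N))}$. \qed

\section{Supporting Claims for Theorem \ref{thm:main}}

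Let $e_i$ be the $i$th coordinate vector. Since $U$ is symmetric, (\ref{eq:S}) gives
\begin{equation}\label{eq:Gamma}
\ip{T}{\Gamma T}=\sum_{i=1}^N\ip{F'e_i}{Te_i}^2+\sum_{i=1}^N\ip{F''e_i}{TUe_i}^2 .
\end{equation}
In particular, $\|\Gamma\|\le8N^2$ when $\omega$ is bounded.

\begin{claim}\label{claim:regular}
Inequality (\ref{eq:b}) holds for every fixed list $A$ of at most $r$ orthonormal measurements.
\end{claim}

\begin{proof}
Fix $T$ with $\|T\|_F=1$, and choose a row $x$ of $T$ with $\|x\|\ge N^{-1/2}$. Call a coordinate of $x$ or $xU$ \emph{large} if its modulus is at least $\|x\|/(4\sqrt N)$. Let $I$ and $J$ be the sets of large coordinates of $x$ and $xU$. In each vector, the remaining coordinates have norm at most $\|x\|/4$. If $|I|,|J|<t$, then
\[
\|x\|=\|xU\|\le\|x_IU_{I,J}\|+\tfrac12\|x\|\le\bigl(\sqrt{\kappa t/N}+\tfrac12\bigr)\|x\|<\|x\|,
\]
a contradiction. Hence $T$ or $TU$ has $t$ columns of norm at least $1/(4N)$. By (\ref{eq:Gamma}), $\ip{T}{\Gamma T}\ge W/(4N)^2$, where $W$ is the sum of the squares of $t$ fixed orthonormal measurements of $F'$ or of $F''$.

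For a Gaussian matrix, $W$ would be $\chi_t^2$. Bernstein's inequality gives $\E(\chi^2_t-t)^{2q}\le(C_2qt)^q$ for integers $1\le q\le t$, with an absolute $C_2\ge1$. Take $q=\lfloor t/(4eC_2)\rfloor$, which is positive for large $C_1$. The polynomial $(W-t)^{2q}$ has degree $4q\le t$. Theorem \ref{thm:moments} and Markov's inequality give
\[
\Pr[W<t/2]\le2(4C_2q/t)^q\le2e^{-q}\le6e^{-ct}.
\]
Outside this event, $\|\Gamma^{1/2}T\|_F\ge1/(4N)$.

Take a $1/(24N^2)$-net of the unit sphere in the span of the measurements, with at most $(7N)^{2r}$ points. Except with probability $b$, the last inequality holds on the whole net. If $\omega$ is bounded, then $\|\Gamma^{1/2}\|\le3N$. So $\|\Gamma^{1/2}T\|_F\ge1/(4N)-1/(8N)$ on the whole sphere, which is regularity.
\end{proof}

\begin{claim}\label{claim:density}
If $A$ has $r$ orthonormal rows and $\omega$ is regular for $A$, then (\ref{eq:pointwise}) holds.
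\end{claim}

\begin{proof}
Put $\delta'=\delta/(8K)$. Let $g\sim N(0,I_r)$ be independent of everything else, and let $\varphi_v$ be the density of $\sqrt v\,g$.

\medskip\noindent\textbf{One scale.}
Let $v\ge v_0$ and $F\sim\mathcal F(t,\delta')$, and take $\tilde F$ from Theorem \ref{thm:moments}. Let $u$ be the density of $\sqrt v\,(g+AF/2)$, and let $\tilde u$ be the same density with $\tilde F$ in place of $F$. The bound on the law of $\tilde F$ gives $|\tilde u-\varphi_{5v/4}|\le\delta'\varphi_{5v/4}$.

The degree $t$ is even, and the moments of $F$ and $\tilde F$ agree up to $t$. By Taylor's theorem, for every matrix $T$,
\[
\bigl|\E e^{\mathrm i\ip{T}{F}}-\E e^{\mathrm i\ip{T}{\tilde F}}\bigr|
\le\frac{2\,\E\ip{T}{\tilde F}^t}{t!}
\le4\,\frac{(\|T\|_F^2/2)^{t/2}}{(t/2)!}
\le4\cdot2^{-t/2}e^{\|T\|_F^2}.
\]
Use this with $T=\sqrt v\,A^Tz/2$, for which $\|T\|_F^2=v\|z\|^2/4$. Fourier inversion gives
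\[
\|u-\tilde u\|_\infty
\le\frac{4\cdot2^{-t/2}}{(2\pi)^r}\int_{\R^r}e^{-v\|z\|^2/2+v\|z\|^2/4}\,dz
=4\cdot2^{-t/2}(\pi v)^{-r/2}\le\tau .
\]
Therefore
\begin{equation}\label{eq:onestep}
|u-\varphi_{5v/4}|\le\delta'\varphi_{5v/4}+\tau .
\end{equation}

\noindent\textbf{All scales.}
Let $u_i$ be the density of $\sqrt{v_0}\,g+\sum_{j\le i}\sqrt{v_{j-1}}\,AF_j/2$. Convolution with a probability measure preserves pointwise inequalities and constant functions. Since $v_i=5v_{i-1}/4$, induction with (\ref{eq:onestep}) gives
\[
(1-\delta')^i\varphi_{v_i}-i\tau\le u_i\le(1+\delta')^i(\varphi_{v_i}+i\tau).
\]
As $v_K=1$, we obtain $|u_K-\varphi|\le(\delta/4)\varphi+2K\tau$.

\medskip\noindent\textbf{The smoothing term.}
Given a regular $\omega$, the vector $8N\sqrt{v_0}\,AZ$ is a centered Gaussian that is independent of $F_1,\dots,F_K$. Its covariance is $v_0I+\Delta$, where
\[
\Delta\succeq0,\qquad\|\Delta\|\le512N^4v_0\le\delta N^{-5}.
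\]
So $\psi_{A,\omega}$ is the convolution of $u_K$ with $N(0,\Delta)$. If $\hat\varphi$ is the density of $N(0,I+\Delta)$, then $|\psi_{A,\omega}-\hat\varphi|\le(\delta/4)\hat\varphi+2K\tau$. For $\|y\|\le N^2$ we also have
\[
\Bigl|\log\frac{\hat\varphi(y)}{\varphi(y)}\Bigr|\le\frac{\|\Delta\|}{2}\,(r+\|y\|^2)\le\frac{\delta}{N}.
\]
The last two bounds imply (\ref{eq:pointwise}).
\end{proof}

\begin{claim}\label{claim:adaptive}
Let a deterministic algorithm make $r$ adaptive orthonormal measurements of $S$, with answer vector $y$.
\begin{itemize}
\item[(a)] Given $\omega$, the law of $y$ has density $\psi_{A(y),\omega}(y)$ on the set of $y$ for which $\omega$ is regular for $A(y)$.
\item[(b)] With probability at least $1-e^{-N}$, $\omega$ is bounded and $\|y\|\le N^2$.
\item[(c)] The probability that the event in (b) holds but $\omega$ is not regular for $A(y)$ is at most $rVv_0^{-r/2}b$.
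\end{itemize}
\end{claim}

\begin{proof}
(a) Condition on $\omega$ and $F_1,\dots,F_K$, so that $S$ is a possibly degenerate Gaussian vector. Each $T_j$ is a function of the earlier answers. By induction on $j$, the law of $S$ given the first $j$ answers is given by the Gaussian conditioning formula for the fixed list $T_1,\dots,T_j$. If $\omega$ is regular for this list, each of these answers has positive variance given the earlier ones. The product of their conditional densities then equals the joint density for the fixed list, evaluated at the same answers. Averaging over $F_1,\dots,F_K$ with $j=r$ proves (a).

The same argument gives a bound needed for (c). For a regular list, the covariance of the answers is at least $v_0I$. Hence, given $\omega$, the first $j$ answers have density at most $v_0^{-r/2}$ on the set where $\omega$ is regular for the first $j$ measurements.

(b) Each of the $K+2$ matrices $F_i,F',F''$ has squared Frobenius norm distributed as $\|B\|_F^2\sim\chi^2_{N^2}$. Except with probability $(K+2+4N)e^{-N^2/2}\le e^{-N}$, their Frobenius norms are all at most $2N$ and all entries of $g',g''$ have modulus at most $N$. Since $\sum_i\sqrt{v_{i-1}}/2\le5$, on this event
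\[
\|y\|\le\|S\|_F\le10N+32N^3\sqrt{v_0}\le N^2 .
\]

(c) Consider the first $j$ for which $\omega$ is not regular for $T_1,\dots,T_j$. This list, denoted $A_j(z)$, is determined by the first $j-1$ answers $z$. As $\omega$ is regular for the preceding list, the density bound from (a) applies to $z$. The probability for this $j$ is thus at most
\[
\int_{\|z\|\le N^2}v_0^{-r/2}\,
\Pr_\omega[\omega\text{ is bounded but not regular for }A_j(z)]\,dz
\le Vv_0^{-r/2}b,
\]
by Claim \ref{claim:regular}. For $j=1$ there is no integration and that claim applies directly. Summing over $j\le r$ proves (c).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Pad each circuit to exactly $s$ gates. There are at most $(n+s)^{2s+n}$ wirings. For each wiring, the matrix entries are multilinear polynomials in the $2s$ gate coefficients.

Suppose $2s<r$. Any $r$ fixed entries then lie in a finite union of polynomial images of $\R^{2s}$, which is a null set in $\R^r$. The algorithm that accepts on this set accepts the given matrix almost surely, and accepts $G$ with probability zero. This contradicts (\ref{eq:main}).

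For the second statement we count dimensions, as in \cite{kv}. We may assume $s\le n^2$. Let $h=\lfloor t/2\rfloor$. The multilinear polynomials in $h$ fixed entries form a space of dimension $2^h$. After substituting one wiring, each has degree at most $h$ in every gate coefficient. So vanishing on that wiring imposes at most $(h+1)^{2s}$ linear conditions. If
\[
2^h>(n+s)^{2s+n}(h+1)^{2s},
\]
then some nonzero $f$ of degree at most $h$ vanishes on all circuits, and $f^2$ violates (\ref{eq:moments}). Hence $h\le C(s+n)\log n$. \qed

\section{Proof of Corollary \ref{cor:ols}}

Fix $Y$, and assume $Y\ne0$, since otherwise the excess loss is zero. The excess $L(\bar\gamma)-L(\hal_*)$ lies in $[0,\|Y\|^2]$. It depends on each $S_i$ only through the $km(d+1)$ measurements $S_i[X_i,Y_i]$. Let $a_i$ be its expectation when $S_1,\dots,S_i$ are replaced by independent Gaussian matrices. Apply Theorem \ref{thm:main} to the algorithm that accepts with probability equal to the excess divided by $\|Y\|^2$. This gives
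\[
a_{i-1}\le\Bigl(1+\frac{\delta}{2k}\Bigr)a_i+e^{-r}\|Y\|^2 .
\]
Iterating over $i$ and using $r=p+km(d+1)$, we get
\[
a_0\le e^{\delta/2}\bigl(a_k+ke^{-r}\|Y\|^2\bigr)\le(1+\delta)a_k+e^{-p}\|Y\|^2 .
\]
When all $S_i$ are Gaussian, the $k$ row blocks of $[S_1,\dots,S_k]$ are independent $m\times n$ Gaussian matrices. The average of the solutions is then $\bar\beta$, and the comparison with $0$ can only lower its loss. So Theorem \ref{thm:prior} bounds $a_k$. Averaging over the noise, with $\E[L(\hal_*)]=(n-d)\sigma^2$, gives the stated loss.

Each worker applies its sketch to $d+1$ columns, at cost $\tO(p+kmd)$ per column. Adding the blocks, solving the small problem and evaluating the loss on its subset take $O(kmd+md^2+pd)$ further time. \qed

\end{document}
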